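# Solving Economic Lot Size Problems with Fixed-Plus-Linear Costs in Sorting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncapacitated $n$-period lot size problem with fixed-plus-linear production costs and linear inventory and backlogging costs can be solved in $O(n\lg n)$ time. Aggarwal and Park (1993) asked whether this bound can be lowered. We show that the answer is governed by the cost of sorting the marginal costs, adjusted for storage and backlogging. Our algorithms run on a random access machine with the usual word operations. Given the sorted order, we solve the problem without backlogging in $O(n)$ time, for arbitrary real data. If the marginal costs are integers of a constant number of words, we solve the problem, with or without backlogging, in the time needed to sort $n$ integers, and hence in $O(n\sqrt{\lg\lg n})$ expected time. Conversely, integer sorting has a randomized reduction to computing the optimal costs of all horizons. For unsorted real data, algebraic computation trees need $\Omega(n\lg n)$ steps.

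---

In the lot size model of Manne (1958) and Wagner and Whitin (1958), a producer must meet known demands over $n$ periods. Large lots save on setups, and small lots save on storage. The most studied cost structure charges a setup cost plus a per-unit cost for production, and per-unit costs for inventory and backlog. All of these may vary with time.

The first algorithms for this cost structure took quadratic time. Federgruen and Tzur (1991), Wagelmans, van Hoesel and Kolen (1992), and Aggarwal and Park (1993) independently reduced the time to $O(n\lg n)$. The same bound holds with backlogging (Aggarwal and Park 1993, Federgruen and Tzur 1993, van Hoesel, Wagelmans and Moerman 1994). These papers reach linear time only under monotonicity assumptions on the costs. The first open problem of Aggarwal and Park asks for an $o(n\lg n)$-time algorithm without such assumptions. To our knowledge, $O(n\lg n)$ has remained the best published bound. See Brahimi et al. (2017) for a survey and Papadopoulos (2026) for a recent account.

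This paper answers the question. The answer is yes when the marginal costs are integers that fit in a few machine words, and no in the algebraic model of computation. Without backlogging, one initial sort is the only step that takes more than linear time.

Section 1 defines the problems and lists the results. Section 2 develops a way of sweeping a lower envelope in batches. Sections 3 and 4 treat the basic and backlogging problems, and Section 5 proves the lower bounds. Section 6 relates our methods to earlier ones and poses some open problems.

## 1. DEFINITIONS AND RESULTS

### 1.1. The Basic Model

Period $k$, for $1\le k\le n$, has demand $d_k\ge 0$. Producing $x>0$ units in that period costs $f_k+c_kx$, where $f_k\ge0$, and producing nothing is free. Carrying one unit from period $k-1$ to period $k$ costs $h_k$. Inventory starts and ends at zero and may not be negative. We seek a cheapest production schedule. The coefficients $c_k$ and $h_k$ are arbitrary. Put
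$$H_k=h_2+\dots+h_k,\qquad r_k=c_k-H_k .$$

We write $E(j)$ for the optimal cost of the problem restricted to periods $1,\dots,j-1$. Like the algorithms of Aggarwal and Park, ours compute all of $E(1),\dots,E(n+1)$.

Aggarwal and Park obtain linear time when $r_1\ge\dots\ge r_n$ (their Theorem 2) and $O(n\lg n)$ time in general (their Theorem 3). We obtain linear time for every order of the $r_k$, provided that the order is known.

### 1.2. The Backlogging Model

Here demand may also be met late. A shortage carried from period $k$ to period $k+1$ costs $g_k$ per unit, and none may remain at the end. We define $E(j)$ as before and put
$$G_k=g_1+\dots+g_{k-1},\qquad q_k=c_k+G_k .$$
Theorem 5 of Aggarwal and Park solves this problem in $O(n\lg n)$ time. We call the $c_k$, $h_k$ and $g_k$ the *marginal costs*.

### 1.3. The Model of Computation

Our machine has words of $w\ge2\lg n$ bits, with unit-time arithmetic, shifts and bitwise operations. It also has real registers with $+,-,\times,\div$ and comparisons. A word may be copied to a real register, but a real is never rounded or converted to a word.

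An integer is *short* if it has $O(w)$ bits. If all the data are short integers, every number our algorithms compute is a short integer or a ratio of two. The real registers are then unnecessary, and the bounds hold on the ordinary word RAM.

Let $s\geq 1$ be any nondecreasing function such that $m\le n$ words can be sorted in $O(m\,s(m))$ time. Short integers can be sorted within the same bound, by a constant number of stable passes. We may take

- $s(n)=O(\lg\lg n)$, deterministically (Han 2004);
- $s(n)=O(\sqrt{\lg\lg n})$, in expectation (Han and Thorup 2002);
- $s(n)=O(1)$, in expectation, if $w\ge\lg^{2+\varepsilon}n$ for a fixed $\varepsilon>0$ (Andersson et al. 1998).

Our algorithms are deterministic apart from the sorting routine. If that routine is randomized, bounds involving $s$ are expected bounds.

**Table I.** Results for fixed-plus-linear costs. The previous bound is $O(n\lg n)$ in every row. Demands and setup costs may be real throughout.

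| Problem | Marginal costs | This paper |
|---|---|---|
| Basic | Real, order of the $r_k$ given | $O(n)$ (Theorem 1) |
| Basic | Integers of magnitude $n^{O(1)}$ | $O(n)$ (Corollary 1) |
| Basic | Short integers | $O(n\,s(n))$ (Corollary 1) |
| Backlogging | Real, orders of the $r_k$ and $q_k$ given | $O(n\,s(n))$, with $O(n)$ real operations (Theorem 2) |
| Backlogging | Short integers | $O(n\,s(n))$ (Theorem 2) |
| Either | Real, no order given | $\Omega(n\lg n)$ for algebraic computation trees (Theorem 3) |

## 2. MAIN TECHNIQUES USED

Subsections 2.1 and 2.2 collect known tools. Subsection 2.3 gives the procedure on which both of our algorithms are built.

### 2.1. Dynamic Programming

Some optimal schedule divides the horizon into intervals of periods $i,\dots,j-1$, each supplied entirely by one period $k$ with $i\le k<j$. In the basic problem, $k=i$. See Zangwill (1969) or Aggarwal and Park (1993, subsection 2.1).

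Apart from the setup, a unit made in period $k$ for period $m$ costs $r_k+H_m$ if $m\ge k$, and $q_k-G_m$ if $m<k$. Define the prefix sums
$$D_j=\sum_{m<j}d_m,\qquad P_j=\sum_{m<j}H_md_m,\qquad Q_j=\sum_{m<j}G_md_m .$$
Then $E(1)=0$ and
$$E(j)=\min_{i\le k<j}\bigl\{E(i)+f_k+q_k(D_k-D_i)-(Q_k-Q_i)+r_k(D_j-D_k)+P_j-P_k\bigr\},\tag{1}$$
where *$E(j-1)$ is an additional candidate whenever $d_{j-1}=0$*. The displayed expression charges a setup even for an empty lot. Repeated use of the additional candidate recovers the true cost of such a lot, which is zero. For the basic problem, the minimum is restricted to $i=k$.

### 2.2. Envelopes of Lines

Our lines carry distinct integer *ranks*, assigned so that slopes are nonincreasing as the rank increases. One line *beats* another at $x$ if its value at $x$ is smaller, or if the values are equal and its rank is larger. The *winner* of a set at $x$ is the line that beats all the others there.

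If line $b$ has larger rank than line $a$, there is a threshold $z(a,b)\in[-\infty,+\infty]$, computable in constant time, such that
$$b\text{ beats }a\text{ at }x\iff x\ge z(a,b).\tag{2}$$

The *envelope* of a set lists, in rank order, the lines that win somewhere. The thresholds between consecutive lines are its *breakpoints*, and they increase strictly.

Recall how a line is inserted into an envelope once its neighbors in rank are known. A line $b$ with neighbors $a$ and $c$ is redundant if $z(a,b)\ge z(b,c)$, where a missing left or right neighbor contributes $-\infty$ or $+\infty$, respectively. We test the newcomer and, if it stays, remove redundant lines outward from it. This takes constant amortized time. In particular, the envelope of lines given in rank order can be built on a stack in linear time.

For small sets, the following result finds the neighbors.

**Lemma 1** (Pătraşcu and Thorup 2014). *A set of $w^{O(1)}$ word-sized integers can be maintained under insertions, deletions, and predecessor and successor queries in constant deterministic time per operation.*

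Thus $\lg^{O(1)}n$ ranks can be sorted in linear time. We also obtain the next lemma.

**Lemma 2.** *A set of $\lg^{O(1)}n$ lines can be maintained under insertions, and winner queries at nondecreasing points, in constant amortized time per operation.*

**Proof.** Keep the envelope in the structure of Lemma 1, keyed by rank, and insert as above. To answer a query at $x$, delete the first line as long as the second beats it at $x$, and then report the first line. By (2), a deleted line cannot win later. Each line is deleted at most once. ∎

### 2.3. Sweeping an Envelope in Batches

In the *sweep problem*, points $x_1\le\dots\le x_n$ are given in advance. At step $t$, a line $\ell_t$ arrives together with its rank, which lies in $\{1,\dots,n\}$. We must report the winner of $\{\ell_1,\dots,\ell_t\}$ at $x_t$ before the next line arrives.

Let
$$\lambda=\lceil\lg n\rceil,\qquad B=\lambda^2 .$$
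By appending dummy steps, which cannot affect earlier answers, we may assume that $n/B$ is a power of two. Divide the steps into *blocks* of $B$ consecutive steps, and build a complete binary tree on the blocks. It has $O(\lambda)$ levels. We identify each node with its interval $I$ of steps.

Each block $J$ has a list $L(J)$ of lines, initially empty. Let $A$ be a set of lines from steps before $I$. We say that $A$ is *on file* for $I$ if, for every block $J\subseteq I$, the list $L(J)$ is a subset of $A$ and contains the winner of $A$ at $x_t$ for all $t\in J$. Initially, the empty set is on file for the root.

Suppose $A$ is on file for $I$. The procedure $\mathrm{Sweep}(I)$ finds, for each $t\in I$, the winner at $x_t$ among $A$ and the lines of $I$ up to step $t$.

If $I$ is a block, we insert $L(I)$ into the structure of Lemma 2 and carry out the steps of $I$. We then compute the envelope of the $B$ lines that arrived during $I$, and store it in an array.

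Otherwise, let $I'$ and $I''$ be the left and right halves of $I$.

1. Call $\mathrm{Sweep}(I')$.
2. *Collect.* For each block of $I'$, use binary search in its stored envelope to find the winners at the first and last points of $I''$. Take these lines and all lines between them in that envelope. Let $N$ be the set of all lines taken.
3. *Sort* $N$ by rank.
4. *File* $N$, as follows. Build its envelope. In one scan, find for each block $J\subseteq I''$ the stretch of this envelope from the winner at the first point of $J$ to the winner at the last. If the stretch has more than $B$ lines, merge it with the $B$ points of $J$ and keep only the winners at those points. Append the result to $L(J)$.
5. Call $\mathrm{Sweep}(I'')$.

At any point of $I''$, the winner among the lines of $I'$ also wins within its own block, so it belongs to $N$. After step 4, therefore, $A$ together with the lines of $I'$ is on file for $I''$. Correctness follows by induction.

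Each ancestor adds at most $B$ lines to a list. Hence every list has $O(B\lambda)$ lines, and Lemma 2 applies.

**Lemma 3.** *Suppose the lists of the blocks of $I$ initially have total length $K$. Then $\mathrm{Sweep}(I)$ takes $O(|I|+K)$ time apart from step 3. The sets sorted in step 3 have total size $O(|I|)$, and each has size at most $|I|/2$.*

**Proof.** Fix a stored envelope. It is consulted for $O(\lambda)$ intervals $I''$, and these intervals are disjoint. Since the points are nondecreasing, successive stretches taken from it share at most one line. It therefore contributes $B+O(\lambda)$ lines to all the sets $N$ together, at a cost of $O(B+\lambda\lg B)=O(B)$. Summing over the blocks bounds both the cost of step 2 and the total size of the sets $N$ by $O(|I|)$.

In the same way, the stretches in step 4 have total length at most $|N|+|I''|/B$. Thinning a stretch longer than $B$ takes time proportional to its length. So filing takes $O(|N|+|I''|/B)$ time and adds at most that many list entries. Over all nodes, this is $O(|I|+|I|\lambda/B)=O(|I|)$.

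Finally, a block $J$ costs $O(B+|L(J)|)$ by Lemmas 1 and 2. ∎

Consequently, the sweep problem can be solved in $O(n\,s(n))$ time with $O(n)$ real operations.

## 3. THE BASIC PROBLEM

In subsection 3.1 we express the basic problem as a sweep problem in which the rank of the winner never decreases. In subsection 3.2 we use this property to reduce the total cost of step 3 to $O(n)$.

### 3.1. Monotone Runs

Let $\delta>0$ be a lower bound on the positive demands, with $\delta=1$ for integer data. Put $M=\max_k r_k+(f_1+1)/\delta$. Set $x_j=D_j$ and $v_j=E(j)-P_j$, and define
$$\ell_1(x)=Mx,\qquad \ell_{k+1}(x)=v_k+f_k+r_k(x-x_k).$$
The sorted order of the $r_k$ supplies ranks for these lines, with $\ell_1$ ranked first.

**Lemma 4.** *For $1\le j\le n+1$, we have $v_j=\min_{t\le j}\ell_t(x_j)$.*

**Proof.** We use induction on $j$, the case $j=1$ being clear. If $d_{j-1}>0$, then $x_j\ge\delta$, so $\ell_1(x_j)>\ell_2(x_j)$, and the claim restates (1).

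If $d_{j-1}=0$, then $x_j=x_{j-1}$ and $P_j=P_{j-1}$. The minimum over $t<j$ is $v_{j-1}$ by induction, and $\ell_j(x_j)\ge v_{j-1}$. Hence both (1) and the claimed formula give $v_{j-1}$. ∎

The winners also give a schedule. Start with $j=n+1$. If $\ell_{k+1}$ wins at step $j$, produce $D_j-D_k$ units in period $k$ and continue with $j=k$. If $\ell_1$ wins, then $D_j=0$ and we stop.

For the rest of the construction, $n$ denotes the number of steps after padding with dummy periods.

Our algorithm will sometimes work with an incomplete set of lines, so we need a more general notion. Let $I=[a,e]$, let $A$ be a set of lines from earlier steps, and let the line $\ell_a$ be given. The *run* $R(I,A)$ is the following process. For $t=a,\dots,e$, let $\ell_t^*$ be the winner of $A\cup\{\ell_a,\dots,\ell_t\}$ at $x_t$, and define the next line by
$$\ell_{t+1}(x)=\ell_t^*(x_t)+f_t+r_t(x-x_t).$$
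Intercepts depend on the run, but slopes and ranks do not. By Lemma 4, our task is to compute $R([1,n],\emptyset)$. Note that deleting lines of $A$ that never win leaves a run unchanged.

**Lemma 5.** *In any run on $[a,e]$:*

*(i) the rank of $\ell_t^*$ is nondecreasing in $t$;*

*(ii) if a line $u$ from outside the run has larger rank than $\ell_e^*$ and beats some $\ell_t^*$ at $x_t$, then $u$ beats $\ell_e^*$ at $x_e$.*

**Proof.** Let $t<e$, and let $u$ be any line with $u(x_t)\le\ell_t^*(x_t)$. Every line of $A\cup\{\ell_a,\dots,\ell_{t+1}\}$ has value at least $\ell_t^*(x_t)$ at $x_t$. For $\ell_{t+1}$, this holds because $f_t\ge0$. So $u$ beats, at $x_t$, all those lines whose rank is smaller than its own. By (2), it also beats them at $x_{t+1}$.

Taking $u=\ell_t^*$ gives (i). In the situation of (ii), part (i) shows that $\ell_{t+1}^*$ has smaller rank than $u$. Hence $u$ beats $\ell_{t+1}^*$ at $x_{t+1}$, and we repeat the argument until step $e$. ∎

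### 3.2. Guessing and Repairing

The rank of the winner rises by less than $n$ in total. We therefore guess that it rises by at most $B|I''|$ during $I''$. Under this guess, the ranks that matter lie in a range small enough for radix sorting.

The procedure $\mathrm{Fast}(I)$ records a winner for each step of $I$. On a block it is identical to Sweep. On other nodes it works as follows.

1. Call $\mathrm{Fast}(I')$. Let $\sigma$ be the rank of the last winner of $I'$, and put $\theta=\sigma+B|I''|$.
2. Collect $N$ as before. Let $N_{\rm near}$ contain its lines of rank in $[\sigma,\theta]$, and let $N_{\rm far}$ contain those of rank above $\theta$.
3. Sort $N_{\rm near}$ by two passes of radix sort, and file it.
4. Call $\mathrm{Fast}(I'')$.
5. *Test* whether the last winner of $I''$ has rank at most $\theta$ and beats every line of $N_{\rm far}$ at the last point of $I''$.
6. If the test fails, *repair* $I''$. Restore the lists of its blocks to their state before step 3. Sort all of $N$ by mergesort and file it. Call $\mathrm{Sweep}(I'')$, again using mergesort, and overwrite the winners and stored envelopes of $I''$.

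**Lemma 6.** *If $A$ is on file for $I$, then $\mathrm{Fast}(I)$ computes $R(I,A)$ and stores the envelope of each block's lines in that run. If the test fails, the last winner of $R(I,A)$ has rank above $\theta$.*

**Proof.** We use induction on the height of $I$. Blocks are handled correctly by Lemma 2. For other nodes, step 1 computes the first half of $R(I,A)$.

A line of $I'$ that wins in the second half belongs to $N$, and by Lemma 5(i) its rank is at least $\sigma$. The second half is therefore
$$R^+=R(I'',A\cup N_{\rm near}\cup N_{\rm far}).$$
After step 3, the set $A\cup N_{\rm near}$ is on file for $I''$. By induction, step 4 computes
$$R^-=R(I'',A\cup N_{\rm near}).$$

Suppose the test succeeds. By Lemma 5(ii), no line of $N_{\rm far}$ beats the winner of $R^-$ at any step. Hence $R^-=R^+$, by induction on the steps. If the test fails, the repair computes the second half by the correctness of Sweep.

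For the last claim, suppose the last winner of $R^+$ has rank at most $\theta$. By Lemma 5(i), no line of $N_{\rm far}$ ever wins in $R^+$. Then $R^-=R^+$, and the last winner beats all of $N_{\rm far}$ at the last point. So the test succeeds. ∎

**Lemma 7.** *$\mathrm{Fast}([1,n])$ takes $O(n)$ time.*

**Proof.** Repairs never call Fast. So Fast is called once per node, and each interval is repaired at most once.

We first bound the repairs. The lists in $I''$ have total length $O(\lambda|I''|)$, and $|N|\le|I''|$. By Lemma 3, repairing $I''$ takes $O(\lambda|I''|)$ time, including the mergesorts.

Call a repaired interval *maximal* if no other repaired interval contains it. If $I''$ is maximal, the winners recorded for its parent $I$ are never overwritten after $\mathrm{Fast}(I)$ returns. They are therefore winners of the true run $R([1,n],\emptyset)$. By Lemma 6, the rank of the true winner rises by more than $B|I''|$ between the step before $I''$ and the last step of $I''$.

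Maximal intervals are disjoint, so by Lemma 5(i) they contain at most $n/B$ steps altogether. Each such step lies in $O(\lambda)$ repaired intervals. All repairs together thus cost $O(\lambda^2n/B)=O(n)$.

Next consider the radix sorts. If $|I''|=2^iB$, the keys lie in a range of size $2^iB^2+1$. Two passes then take $O(|N|+2^{i/2}B)$ time. There are $n/(2^{i+1}B)$ such nodes, so the second terms sum to $O\bigl(\sum_i n2^{-i/2}\bigr)=O(n)$.

The remaining work is bounded as in Lemma 3. Each stored envelope, whether created by Fast or by a repair, contributes $O(B)$ lines and $O(B)$ time to later collections. We charge this to the $B$ steps that created it. Splitting $N$ and testing take $O(|N|)$ time. ∎

Lemmas 4, 6 and 7 give our first theorem.

**Theorem 1.** *Given an $n$-period instance of the basic problem of subsection 1.1, with real data, and a permutation that sorts $r_1,\dots,r_n$, we can compute $E(1),\dots,E(n+1)$ and an optimal schedule deterministically in $O(n)$ time.*

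**Corollary 1.** *With no permutation supplied, the basic problem can be solved in $O(n\,s(n))$ time if the $c_k$ and $h_k$ are short integers. It can be solved in $O(n)$ time if they are integers of magnitude $n^{O(1)}$.*

**Proof.** The $r_k$ are integers of the same kind. Sort them, using radix sort in the second case, and apply Theorem 1. ∎

## 4. THE BACKLOGGING PROBLEM

With backlogging, (1) also minimizes over $i$. This leads to the *stack problem*. Here the lines arrive in rank order. The query points $y_1,\dots,y_n$ are arbitrary, and are given in advance with a permutation that sorts them. At step $t$ we must report the winner of the first $t$ lines at $y_t$.

The breakpoints of the current envelope form a stack $z_1<\dots<z_m$, which we keep in an array. Each arrival pops some breakpoints and pushes at most one, so there are at most $n$ pops in all.

The *position* of a point $y$ is the number of breakpoints that are at most $y$. It identifies the winner at $y$. The *depth* of $y$ is the number of breakpoints greater than $y$. It rises by at most one per step.

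We use the blocks and the tree of subsection 2.3. We also group the positions $0,1,2,\dots$ into *pages* of $B^2$ consecutive positions. Two comparisons decide whether the position of $y$ lies in a given page. Subsection 4.1 shows how to search a page, and subsection 4.2 shows how to find the right page.

### 4.1. Searching Within a Page

**Lemma 8.** *If the correct page is known at every step, the positions of all the query points can be found in $O(n)$ total time.*

**Proof.** A position may hold one *witness*, which is an earlier query point that currently has this position. Before every push or pop we erase the witness of the top position $m$, if there is one. All other witnesses remain valid. Each page keeps its witnesses in the structure of Lemma 1, keyed by their places in the sorted order of the $y_t$.

To locate $y_t$, find its predecessor and successor among the witnesses of its page, and test their positions. If neither is correct, the answer lies in the *gap* between them. A gap is a maximal sequence of consecutive positions without witnesses, within one page and within $\{0,\dots,m\}$.

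Search this gap by doubling from both ends alternately, and finish by binary search. If the gap has $a$ positions before the answer and $b$ after it, this takes $O(1+\lg(1+\min\{a,b\}))$ time. Then make $y_t$ the witness of the position found.

Give a gap of length $a$ the potential $\phi(a)=a-\lg(a+1)$. We have $\phi(0)=0$ and $0\le\phi(a+1)-\phi(a)\le1$. Thus a push or pop raises the total potential by at most 2. A search lowers it by
$$\phi(a+b+1)-\phi(a)-\phi(b)=1+\lg\frac{(a+1)(b+1)}{a+b+2}\ \ge\ \lg(1+\min\{a,b\}).$$
The potential starts at zero and is never negative, so the total time is $O(n)$. ∎

### 4.2. Finding the Page

A deep point keeps its position until many breakpoints have been popped. We can therefore find its page ahead of time, in a batch with other deep points.

Just before the first step of each node $I$, taking ancestors first, we form a *batch*. It consists of the points $y_t$, $t\in I$, that belong to no earlier batch and now have depth at least $B|I|$. We sort the batch by place in the sorted order. We then merge it with the page boundaries, starting from the top of the stack, and record each point's current page as its *hint*.

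At step $t$, if $y_t$ has a hint, we test it. If the hint is wrong, we find the page by binary search. If $y_t$ has no hint, we test the top three pages.

**Lemma 9.** *This method finds the correct page at every step. It takes $O(n)$ time, apart from sorting sets of word-sized integers whose total size is at most $n$.*

**Proof.** Each point joins at most one batch, which bounds the total size of the sorts.

To form the batches, distribute the sorted points among the blocks in advance, so that each block has a sorted list of its own points. A point has depth at least $B|I|$ exactly when $m\ge B|I|$ and the point is less than $z_{m-B|I|+1}$. Hence the points already batched always form a prefix of each list. With one pointer per block, forming a batch costs $O(|I|/B)$ plus its size.

The root's batch is empty, since the stack is initially empty. A point in the batch of any other node $I$ had depth less than $2B|I|$ when the parent's batch was formed. At most $|I|$ steps have passed since then, so its depth is less than $3B|I|$. The merge therefore visits only $O(|I|/B)$ pages. The sum of $|I|/B$ over all nodes is $O(n\lambda/B)=O(n)$.

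A point with no hint had depth less than $B^2$ at the start of its block. At its own step its depth is less than $B^2+B$, so it lies in one of the top three pages.

It remains to count wrong hints. The position of a point stays fixed as long as the smallest breakpoint above it remains on the stack. So a hint given at $I$ can become wrong only if at least $B|I|$ pops occur during $I$. On one level of the tree, this happens for at most $n/(B|I|)$ nodes, which together contain at most $n/B$ points. There are thus $O(n\lambda/B)$ wrong hints. Each costs $O(\lambda)$ time, for a total of $O(n)$. ∎

By Lemmas 8 and 9, the stack problem can be solved in $O(n\,s(n))$ time with $O(n)$ real operations.

### 4.3. Combining the Two Searches

Define
$$\mu_i(y)=E(i)+Q_i-D_iy,$$
$$F(k)=f_k+q_kD_k-Q_k+\min_{i\le k}\mu_i(q_k),$$
$$\ell_k(x)=F(k)-P_k+r_k(x-D_k).$$
Then (1) becomes
$$E(k+1)=P_{k+1}+\min_{t\le k}\ell_t(D_{k+1}),$$
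with the additional candidate $E(k)$ if $d_k=0$.

The slopes $-D_i$ are nonincreasing, so the lines $\mu_i$ and the points $q_k$ form a stack problem. The points $D_{k+1}$ are nondecreasing, so together with the lines $\ell_k$ they form a sweep problem.

We run the two algorithms alternately. Once $E(k)$ is known, step $k$ of the stack problem gives $F(k)$. Step $k$ of the sweep problem, solved by Sweep, then gives $E(k+1)$. Every set that is sorted fits in half of the padded horizon, so it has at most $n$ elements. Recording the minimizers lets us recover a schedule in linear time. This proves the following theorem.

**Theorem 2.** *Given an $n$-period instance of the backlogging problem of subsection 1.2, with real data, and permutations that sort the $r_k$ and the $q_k$, we can compute $E(1),\dots,E(n+1)$ and an optimal schedule in $O(n\,s(n))$ time, using $O(n)$ real operations.*

*If the marginal costs are short integers, the permutations can be computed within the same bound. In particular, such instances can be solved in $O(n\sqrt{\lg\lg n})$ expected time.*

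## 5. TWO LOWER BOUNDS

Both constructions in this section use tangents to a parabola. They have integer demands, nonnegative costs and no inventory costs. We describe them for the basic problem. They also apply to the backlogging problem: if every $g_k$ exceeds all the values $E(j)$, a schedule of the form in subsection 2.1 that backlogs any demand is too expensive to be optimal.

### 5.1. Real Data

We use the theorem of Ben-Or (1983): an algebraic computation tree that decides membership in a subset of $\mathbb R^m$ with $C$ connected components has depth $\Omega(\lg C-m)$.

Given $(a_1,\dots,a_m)\in[1,m]^m$, form an instance with $2m$ periods.

- Period $k\le m$ has demand $0$, setup cost $a_k^2-1/16$ and marginal cost $2(m-a_k)$.
- Period $m+j$, for $1\le j\le m$, has demand $1$, setup cost $0$ and marginal cost $2(m-j)+1$.

If only the late periods produce, it is best to make each unit in its own period. The first $j$ units then cost $2mj-j^2$, and all $m$ units cost $m^2$.

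By subsection 2.1, some optimal schedule uses at most one early period $k$, which supplies the first $j$ units for some $j$. Using it changes the cost by
$$a_k^2-\tfrac1{16}+2(m-a_k)j-(2mj-j^2)=(a_k-j)^2-\tfrac1{16}.$$
Hence the optimum equals $m^2$ exactly when every $a_k$ is at distance at least $1/4$ from every integer. The vectors in $[1,m]^m$ with this property form $(m-1)^m$ connected components.

Checking the range of the $a_k$, building the instance and evaluating a schedule each take $O(m)$ operations. Ben-Or's theorem now gives the following result.

**Theorem 3.** *For either problem, with real data and no sorting permutation supplied, every algebraic computation tree that finds the optimal cost, or an optimal schedule, of all $n$-period instances has depth $\Omega(n\lg n)$.*

### 5.2. Integer Data

**Lemma 10.** *Let $U$ be a short integer, and let $y_1,\dots,y_p$ and $x_1<\dots<x_m$ be integers in $(0,U)$. A nearest $y_k$ to each $x_j$ can be found in $O(p+m)$ time from the values $E(\cdot)$ of one instance with $p+m$ periods and short integer data.*

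**Proof.** Put $K=p+1$ and $x_0=0$. Period $k\le p$ has demand $0$, setup cost $Ky_k^2+k$ and marginal cost $2K(U-y_k)$. Period $p+j$ has demand $x_j-x_{j-1}$, setup cost $4KU^2$ and marginal cost $0$.

Producing $x_j$ units in period $k\le p$ costs
$$K\bigl((x_j-y_k)^2+2Ux_j-x_j^2\bigr)+k<3KU^2 .$$
So the late periods are never used, and $E(p+j+1)$ is the minimum of this expression over $k$. Its remainder modulo $K$ is the index of a nearest $y_k$. ∎

Now suppose that all the values $E(j)$ of an $n$-period instance with short integer data can be computed in $O(n\,\tau(n))$ expected time, where $\tau\ge1$ is nondecreasing. We show how to sort $n$ words. By appending indices and doubling, we may assume that the keys are distinct even integers in $(0,U)$, where $U$ is even and short.

Select each key independently with probability $1/2$, and sort the selected keys recursively. They cut $(0,U)$ into open *cells*, all of which are initially active. Let $Y$ be the set of unselected keys.

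While $Y$ is nonempty, use Lemma 10 to find a nearest key of $Y$ to the midpoint of each active cell. If that key lies in the cell, move it from $Y$ to a list for the cell. Otherwise, deactivate the cell. This is correct because a key inside a cell is closer to its midpoint than any key outside. Finally, sort each cell's list by insertion.

A cell containing $b$ keys takes part in at most $b+1$ rounds, and contributes at most $b+1$ periods to each. No instance has more than $n+1$ periods. Apart from the recursive call, the expected time is therefore proportional to $\tau(n+1)$ times the expectation of $\sum(b+1)^2$, summed over the cells.

The $i$th and $j$th smallest keys, $i<j$, lie in a common cell with probability $2^{-(j-i+1)}$. So the expected number of such pairs is at most $n/2$, and $\sum(b+1)^2$ has expectation $O(n)$. The expected number of keys halves at each level of the recursion. We have proved the following theorem.

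**Theorem 4.** *Suppose that, for either problem with short integer data, $E(1),\dots,E(n+1)$ can be computed in $O(n\,\tau(n))$ expected time, where $\tau\geq 1$ is nondecreasing. Then $n$ words can be sorted in $O(n\,\tau(n+1))$ expected time.*

Together with Corollary 1 and Theorem 2, this shows that, for randomized algorithms and short integer data, computing the optimal costs of all horizons is equivalent to sorting.

## 6. SOME FINAL REMARKS

Several of our ingredients come from earlier work. The envelope view of lot sizing is due to Federgruen and Tzur and to Wagelmans, van Hoesel and Kolen. It was developed further by van Hoesel, Wagelmans and Moerman. Divide-and-conquer over the periods, and the interleaving of two searches for backlogging, appear in Aggarwal and Park. Lemma 5(i) is a form of the planning horizon property of Eppen, Gould and Pashigian (1969).

Computing tentative values and checking them afterwards goes back to Wilber (1988). Sorting each key in only a constant number of batches is the principle behind Thorup's (2007) reduction from priority queues to sorting. The two-ended search in Lemma 8 and its amortization are standard in finger searching; see Hoffmann et al. (1986).

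For the basic problem, keeping the envelope in a van Emde Boas (1977) tree indexed by rank would already give $O(n\lg\lg n)$ time after sorting. The work of Sections 2–4 is to remove this overhead. It disappears entirely in the basic problem, and falls to the cost of integer sorting in the backlogging problem.

Three questions remain open.

1. Can the backlogging problem be solved in linear time once the $r_k$ and $q_k$ are sorted? Our algorithm still sorts batches of ranks. The argument of Section 3 does not apply, because a new line may start below the current envelope.
2. Theorem 4 needs the optimal costs of all horizons. On a word RAM, can a single optimal schedule be found faster than sorting?
3. Theorem 1 relies on word operations. Does it also hold on a pointer machine?
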